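\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\IRL}{\mathrm{IRL}_T}
\newcommand{\BLL}{\mathrm{BLL}_T}
\newcommand{\one}{\mathbf 1}

\title{The Minimax Regret of Contextual Bandits with\\ Budgeted Information Reveal Is $\sqrt T+B^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In digital health, a treatment recommender may see a patient's data only when a clinician spends effort to reveal them. Gan, Keyvanshokooh, Liu and Murphy modeled this as a $d$-dimensional linear contextual bandit with $k$ actions, $T$ rounds and a budget of $B$ reveals. Under conditions on the run of their algorithm, they bounded the regret against a clairvoyant by $O(d\sqrt T\log T+B)$. We show that, for i.i.d.\ contexts, fixed $d,k\ge2$ and every budget $k-1\le B\le T$, the minimax regret is $\Theta(\sqrt T+B^{2/3})$. For long horizons our bounds also match in $d$ and $k$, up to a factor $\sqrt{\log(2k)}$. We then find, for each feature map and context distribution, the exact constant budget at which $\sqrt T$ regret becomes possible: it is the dimension of the convex hull of the context-averaged features.
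\end{abstract}

\section{INTRODUCTION}

Mobile health systems often collect data on one device and deliver treatment on another. The delivery device is updated only when the patient opens an app, and staff can prompt the patient only a limited number of times. A prompt has two uses. It lets the current treatment depend on the current context, and it improves later treatments by passing on what has been learned.

\citet{gan} formalized this with two agents. A \textbf{revealer} sees all the data and may pass them on $B$ times. A \textbf{recommender} chooses treatments from what it has received. For $B>2k$ and $B=O(\sqrt T)$, their main theorem bounds the regret against a clairvoyant by
\begin{equation}\label{eq:old}
O\big(\max\{c_{\max},1\}\,d\sqrt T\log T\big)+W\sum_{t=1}^T\beta_t+O(B).
\end{equation}
Here $W$ bounds the norm of the reward parameter, and $c_{\max}$ is an assumed bound on a ratio of confidence widths along the run. The $\beta_t$ are slack variables that the algorithm may raise as it runs. If $c_{\max}=O(1)$ and $\beta_t=O(t^{-1/2})$, the rate is $O(d\sqrt T\log T+B)$. This leaves a basic question: \emph{what is the smallest regret that a given budget allows, and how small can the budget be?}

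\paragraph{Our Contributions}
We keep the protocol, value function and benchmark of \citet{gan}. Let $m=\min\{d,k\}$ and $D=m\log(2k)$. For i.i.d.\ contexts we prove three results.

First, whenever $\min\{k-1,5\log\log T\}\le B\le T$, our algorithm has regret
\[
O\big(\sqrt{DT}+D^{1/3}B^{2/3}+d\sqrt B\log T\big)
\]
(Theorem~\ref{thm:main}). The last term is dominated once $T$ exceeds a polynomial in $d$. Compared with \eqref{eq:old}, the dependence on the budget falls from $B$ to $B^{2/3}$ and the leading term falls from $d\sqrt T\log T$ to $\sqrt{DT}$. The constant $c_{\max}$, the $\beta_t$ and the restriction $B=O(\sqrt T)$ all disappear.

Second, every algorithm has worst-case regret $\Omega(\sqrt{mT}+m^{1/3}B^{2/3})$ (Theorem~\ref{thm:lower}). So $\sqrt T$ regret is attainable up to $B=O(T^{3/4})$ and no further.

Third, fix any feature map and context distribution, and let $r$ be the affine dimension of the context-averaged features. A constant budget $B$ gives minimax regret $\Theta(\sqrt T)$ if $B\ge r$, and $\widetilde\Theta(T^{1/(2-2^{-\lfloor B\rfloor})})$ if $B<r$ (Theorem~\ref{thm:threshold}).

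\citet{gan} also let an adversary reorder the contexts. We show that this forces linear regret unless a further condition is imposed. Under an analogue of their $c_{\max}$ condition, we obtain \eqref{eq:old} without the $\beta_t$ term for every fixed order (Proposition~\ref{prop:order}).

\paragraph{Related Work}
We know of no earlier lower bound for this model. The closest results and tools come from (i) bandits with limited adaptivity, (ii) contextual bandits with budgets, and (iii) learning with hidden or costly information.

In (i), $O(\log\log T)$ batches give near-optimal regret for multi-armed bandits \citep{cds,perchet,gao} and for linear contextual bandits \citep{ruan,zhang,hanna,yu}. Revealing at the batch ends of such an algorithm gives regret $\widetilde O(\sqrt{dT})+O(B)$ here, but needs a growing budget and keeps the term linear in $B$. The exponent $1/(2-2^{-b})$ and the multiscale lower-bound scheme behind it come from \citet{perchet,gao}; \citet{slx} treat switching budgets. Those lower bounds do not apply to a revealer, who can interrupt a mixed policy at any stopping time. With two arms one such interruption suffices \citep{garivier}, and horizon-free communication through elimination appears in distributed bandits \citep{feraud}. We use phased elimination with an optimal design \citep[Chapter~22]{ls}, the linear importance-weighted estimator of adversarial bandits \citep[Chapter~27]{ls}, and confidence levels modeled on MOSS \citep{moss}.

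In (ii), a standard approach solves an optimistic version of a fluid linear program \citep{ad14,listoltz}; see also \citet{ad16}. Our Algorithm~\ref{alg:reveal} is of this type. In that literature the learner sees every context before acting.

In (iii), \citet{kk} study a learner who knows only the distribution of the context, and \citet{efroni,lee} put a budget on reward observations. The exponent $2/3$ is typical when informative actions have a fixed cost \citep{bartok,tucker}. Our observation is that a reveal budget creates such a problem, with effective horizon $B$.

\section{PROBLEM FORMULATION}\label{sec:setup}

\paragraph{Linear Contextual Bandit}
There are $T\ge3$ rounds, contexts $[K]$, and a set $\A$ of $k\ge2$ actions. Let $\F_{t-1}$ be the history before round $t$. Except in Proposition~\ref{prop:order}, the context $S_t$ is drawn from a known distribution $p$, independently of $\F_{t-1}$. The reward of action $A_t$ is
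\[
X_t=f(S_t,A_t)+\eta_t,\qquad f(s,a)=\langle\phi(s,a),\theta_*\rangle ,
\]
where $\eta_t$ is centered and $1$-sub-Gaussian given everything that precedes it. The map $\phi$ into $\mathbb R^d$ is known and $\theta_*$ is unknown. We assume $\|\phi(s,a)\|_2\le L$, $\|\theta_*\|_2\le W$ and $|f|\le1$. Write
\[
x_a=\sum_sp_s\phi(s,a),\qquad \mu_a=\langle x_a,\theta_*\rangle,\qquad v^*=\max_a\mu_a,\qquad u_s=\max_af(s,a).
\]
Let $\phi_t=\phi(S_t,A_t)$ and $\Lambda=\log(eT(1+W^2L^2))$. Logarithms are natural, and $C$ denotes universal constants.

\paragraph{Recommender}
The recommender chooses $A_t$ using only the last history it received, the index $t$, and its own randomness.

\paragraph{Revealer}
The revealer sees $\F_{t-1}$ and $S_t$, chooses $o_t\in[0,1]$, and draws $O_t\sim\mathrm{Bernoulli}(o_t)$. If $O_t=1$, the recommender receives the whole history, including $S_t$, before it acts. The budget constraint is $\sum_to_t\le B$ almost surely, where $0\le B\le T$.

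\paragraph{Framework Overview and Regret Decomposition}
As in \citet{gan}, an unrevealed round is credited with the context-averaged mean of its action. The clairvoyant knows $\theta_*$ and the whole context sequence. The two values are
\begin{align*}
V^{\rm ALG}&=\sum_t\big(O_tf(S_t,A_t)+(1-O_t)\mu_{A_t}\big),\\
V^{\rm CLV}&=Tv^*+\max\Big\{\sum_to'_t(u_{S_t}-v^*):\ o'\in[0,1]^T,\ \sum_to'_t\le B\Big\}.
\end{align*}
The regret is $\Reg=\E[V^{\rm CLV}-V^{\rm ALG}]\le2T$. We borrow their split into an information reveal loss and a bandit learning loss, but use a different intermediate value:
\[
\Reg=\underbrace{\E\Big[V^{\rm CLV}-Tv^*-\sum_tO_t\big(f(S_t,A_t)-v^*\big)\Big]}_{\IRL}
+\underbrace{\E\sum_t(1-O_t)(v^*-\mu_{A_t})}_{\BLL}.
\]
We have $\E\sum_tO_t(f(S_t,A_t)-v^*)\le\E\sum_to_t(u_{S_t}-v^*)$, and $(o_t)$ is feasible for the clairvoyant. Together with $|f-v^*|\le2$, this gives, for every algorithm and every arrival order,
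\begin{equation}\label{eq:crude}
0\le\IRL\le4B.
\end{equation}

Our algorithm has three parameters: a schedule of positive integers $n_1\le\dots\le n_J=T$, a reserve $b\le\min\{B,J\}$, and a withholding rate $\varepsilon\in(0,1]$. Phase $\ell$ consists of one \emph{update round} followed by $n_\ell$ \emph{regular rounds}, and the run stops at round $T$. The reserve pays for update rounds, in which the recommender learns which actions to drop. The rest of the budget is spent on valuable contexts in regular rounds, at rate at most $\rho=(B-b)/T$.

\section{BOUNDING INFORMATION REVEAL LOSS}

Algorithm~\ref{alg:reveal} solves a fractional knapsack problem with optimistic context values. It then scales the solution by $1-\varepsilon$, so every context stays hidden with probability at least $\varepsilon$. The reason is that $\mu_a$ averages over all contexts. If a context were always revealed, the candidates for the unrevealed action might never be tried in it.

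\begin{algorithm}[ht]
\caption{Optimistic Revealer with Withholding (regular round $t$)}\label{alg:reveal}
\begin{algorithmic}[1]
\State \textbf{Input:} an $\F_{t-1}$-measurable estimate $\hat v_t$ of $v^*$. Put $\gamma=3\sqrt{d\Lambda}$.
\State Let $\mathcal R_t$ be the set of regular rounds $i<t$ with $O_i=1$.
\State $V_t=W^{-2}I+\sum_{i\in\mathcal R_t}\phi_i\phi_i^\top$ and $\hat\theta_t=V_t^{-1}\sum_{i\in\mathcal R_t}\phi_iX_i$.
\State For each $s$, let $a_t(s)$ maximize $\langle\phi(s,a),\hat\theta_t\rangle+\gamma\|\phi(s,a)\|_{V_t^{-1}}$. Let $U_t(s)$ be the smaller of this maximum and $1$.
\State $y_t\in\argmax\{\sum_sp_sy(s)(U_t(s)-\hat v_t):\ y\in[0,1]^K,\ \sum_sp_sy(s)\le\rho\}$.
\State Call $t$ \emph{open} if the $o_i$ of earlier regular rounds sum to at most $B-b-1$, and \emph{closed} otherwise.
\State Set $q_t=(1-\varepsilon)y_t$ if $t$ is open, and $q_t=0$ if it is closed.
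\State Reveal with probability $o_t=q_t(S_t)$. If $O_t=1$, the recommender plays $a_t(S_t)$.
\end{algorithmic}
\end{algorithm}

By lines 6 and 7, regular rounds spend at most $B-b$ on every path.

\begin{prop}\label{prop:irl}
If Algorithm~\ref{alg:reveal} is used in all regular rounds, then
\[
\IRL\le2\varepsilon B+11d\Lambda\sqrt B+6(J+1)+2\,\E\sum_{t\ \mathrm{regular}}|\hat v_t-v^*|.
\]
\end{prop}

The proof (Appendix~\ref{app:irl}) compares both the clairvoyant and the algorithm with a fluid relaxation. This additive comparison replaces the competitive ratio in \citet{gan}, which allows a loss of order $B$.

\section{BOUNDING BANDIT LEARNING LOSS}

We use the theorem of \citet{kw}, applied in the span of $\{x_a:a\in E\}$. For each nonempty $E\subseteq\A$, it gives a distribution $\pi_E$ on $E$ such that $\Gamma_E=\sum_a\pi_E(a)x_ax_a^\top$ satisfies
\begin{equation}\label{eq:kw}
x_a\in\operatorname{range}(\Gamma_E)\quad\text{and}\quad x_a^\top\Gamma_E^\dagger x_a\le m\qquad\text{for all }a\in E.
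\end{equation}
The agents fix these distributions in advance. Define
\[
\sigma^2=m\Big(1+\frac\rho\varepsilon\Big),\qquad
\iota_\ell=\log\frac{2kT}{n_\ell},\qquad
w_\ell=4\sigma\sqrt{\frac{\iota_\ell}{n_\ell}}+\frac{2m\iota_\ell}{\varepsilon n_\ell}.
\]

\begin{algorithm}[ht]
\caption{Elimination with Reveals on Change}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $E_0=E_1=\A$ and $\hat v=0$.
\For{$\ell=1,\dots,J$, stopping after round $T$}
\State \emph{Update round:} set $o_t=\one\{E_\ell\ne E_{\ell-1}\}$. The recommender plays any action.
\State \emph{Regular rounds:} run Algorithm~\ref{alg:reveal} with $\hat v_t=\hat v$. If $O_t=0$, the recommender draws $A_t\sim\pi_{E_\ell}$ with fresh randomness.
\State For $a\in E_\ell$, the revealer averages over these $n_\ell$ rounds:
\[
\hat\mu_\ell(a)=\frac1{n_\ell}\sum_t\omega_t(a)X_t,\qquad
\omega_t(a)=\frac{1-O_t}{1-q_t(S_t)}\,x_a^\top\Gamma_{E_\ell}^\dagger x_{A_t}.
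\]
\State $E_{\ell+1}=\{a\in E_\ell:\ \hat\mu_\ell(a)\ge\max_{a'\in E_\ell}\hat\mu_\ell(a')-2w_\ell\}$.
\State Set $\hat v$ to $\max_{a\in E_\ell}\hat\mu_\ell(a)$, clipped to $[-1,1]$.
\EndFor
\end{algorithmic}
\end{algorithm}

Between reveals, the recommender in Algorithm~\ref{alg:main} needs only the active set $E_\ell$. It always knows this set, because every change triggers a reveal. The set can shrink at most $\min\{k,J\}-1$ times, so a reserve of that size makes the algorithm feasible.

\begin{prop}\label{prop:bll}
Let $H=2n_1+6\sum_{\ell<J}n_{\ell+1}\min\{1,w_\ell\}$. Algorithm~\ref{alg:main} satisfies
\[
\BLL\le H+2J\qquad\text{and}\qquad\E\sum_{t\ \mathrm{regular}}|\hat v_t-v^*|\le H.
\]
\end{prop}

The proof is in Appendix~\ref{app:bll}.

\paragraph{Regret}
Withholding costs about $\varepsilon B$ in Proposition~\ref{prop:irl}. The importance weights cost about $\sqrt{DB/\varepsilon}$ in Proposition~\ref{prop:bll}. To balance the two, put $z_j=\exp(1-(5/4)^j)$ and choose
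\begin{equation}\label{eq:params}
J=1+\lfloor5\log\log T\rfloor,\quad n_\ell=\lceil Tz_{J-\ell}\rceil,\quad b=\min\{k,J\}-1,\quad\varepsilon=\min\{1,(D/B)^{1/3}\}.
\end{equation}
Our main result follows; its proof is in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $\min\{k-1,5\log\log T\}\le B\le T$. With the parameters \eqref{eq:params}, Algorithm~\ref{alg:main} respects the budget on every path, and
\[
\Reg\le C\Big(\sqrt{DT}+D^{1/3}B^{2/3}+d\Lambda\sqrt B\Big),\qquad D=\min\{d,k\}\log(2k).
\]
If $T\ge(d\Lambda)^8$, then $\Reg\le C\big(\sqrt{DT}+D^{1/3}B^{2/3}\big)$.
\end{thm}

\begin{remark}[Comparison with \eqref{eq:old}]
The theorem covers every $2k<B\le T$. In that range $D\le d\log T$, and always $D^{1/3}B^{2/3}\le D+B$. So for fixed $W$ and $L$ our bound never exceeds $O(d\sqrt T\log T+B)$. It does not depend on $K$ or $p$. For fixed $d$ and $k$ it is $O(T^{2/3})$ at $B=\Theta(T)$, where \eqref{eq:old} is linear.
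\end{remark}

\section{LOWER BOUNDS AND THE CRITICAL BUDGET}

\paragraph{Optimality of Theorem~\ref{thm:main}}
The next result, proved in Appendix~\ref{app:lower}, matches the long-horizon bound up to a factor $O(\sqrt{\log(2k)})$.

\begin{thm}\label{thm:lower}
Let $d,k\ge2$, $T\ge m$, $0\le B\le T$, $L=1$ and $W=2$. There is a pair $(\phi,p)$ with at most two contexts on which every algorithm has
\[
\Reg\ge\big(\sqrt{mT}+m^{1/3}B^{2/3}\big)/C
\]
for some $\theta_*$ with standard Gaussian noise.
\end{thm}

In the hard instance, the best unrevealed action is determined by rewards in a rare context that the clairvoyant reveals. Each measurement of those rewards gives up a valuable reveal. The argument relies on the convention of \citet{gan} that an unrevealed round earns $\mu_{A_t}$.

\paragraph{The Critical Budget}
Fix $\phi$, $p$, $L$ and $W>0$. Let $\mathcal P$ be the convex hull of $\{x_a:a\in\A\}$ and let $r$ be its dimension. Let $R^*_T(B)$ be the infimum over algorithms of the supremum of $\Reg$ over admissible $\theta_*$ and noise laws.

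\begin{thm}\label{thm:threshold}
Suppose $r\ge1$. Fix a real $B\ge0$ and let $T\to\infty$. With constants depending on $(\phi,p,L,W,B)$:
\begin{enumerate}
\item[(a)] If $B\ge r$, then $R_T^*(B)=\Theta(\sqrt T)$.
\item[(b)] If $B<r$, then $R_T^*(B)$ is $\Omega(T^\alpha)$ and $O(T^\alpha\sqrt{\log T})$, where $\alpha=1/(2-2^{-\lfloor B\rfloor})>1/2$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:threshold}. For (a), each reveal moves the recommender to a smaller face of $\mathcal P$. For (b), a random chain of faces forces the revealer to pay for one dimension at a time. A simplex has $r=k-1$, so the number $k-1$ in Theorem~\ref{thm:main} cannot be lowered in general.

\paragraph{Adversarial Arrival Order}
For this setting we use a \emph{ridge variant} of Algorithm~\ref{alg:main}. It has $\varepsilon=1$ and the other parameters of \eqref{eq:params}. In a regular round $t$, let $M_t=L^2I+\sum_i\phi_i\phi_i^\top$, summing over earlier regular rounds of the same phase. Let $M$ be this matrix at the end of the phase. The variant uses
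\[
\hat\mu_\ell(a)=x_a^\top M^{-1}\sum_t\phi_tX_t,\qquad
w_\ell=\gamma'\max_{a\in E_\ell}\|x_a\|_{M^{-1}},\qquad
\gamma'=WL+\sqrt{2\log(2kT)}.
\]

\begin{prop}\label{prop:order}
(a) If an adversary may reorder the i.i.d.\ contexts, every algorithm has worst-case regret at least $T/4-B/2$, even for $d=1$ and $k=K=2$.

(b) Fix any context sequence and any $B$ as in Theorem~\ref{thm:main}. Suppose that, for some $c\ge1$, the ridge variant satisfies $\|x_{A_t}\|_{M_t^{-1}}\le c\|\phi_t\|_{M_t^{-1}}$ almost surely in all regular rounds. Then $\Reg\le Cc\gamma'\sqrt{mdT\log T}+4B$.
\end{prop}

The proof is in Appendix~\ref{app:order}. The hypothesis in (b) is the analogue of Assumption~2 of \citet{gan} for our actions and design matrices. For fixed $W,L$ and $k\le T$, the bound is $O(c\sqrt{mdT}\log T+B)$, and $\sqrt{md}\le d$.

\paragraph{Conclusion and Future Works}
With i.i.d.\ contexts and $B\ge k-1$, the minimax regret has order $\sqrt T+B^{2/3}$. For a given feature map and context distribution, the smallest constant budget giving $\sqrt T$ regret is $\dim\mathcal P$. Three gaps remain: the factor $\sqrt{\log(2k)}$, the term $d\Lambda\sqrt B$ at short horizons, and the factor $\sqrt{\log T}$ below the critical budget. We have not treated an unknown context distribution.

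\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:irl}}\label{app:irl}

We use Theorem~2 and Lemmas~10 and~11 of \citet{aps}. Consider ridge regression with regularizer $\lambda I$ on at most $T$ adaptively chosen covariates $\phi_t$ of norm at most $L$, with conditionally $1$-sub-Gaussian noise. Let $V_t$ be the regularized design matrix before $\phi_t$ is added. With probability at least $1-\delta$, for all $t$,
\begin{equation}\label{eq:conf}
\|\hat\theta_t-\theta_*\|_{V_t}\le\sqrt\lambda\,W+\sqrt{2\log(1/\delta)+d\log\big(1+TL^2/(\lambda d)\big)}.
\end{equation}
Also, on every path,
\begin{equation}\label{eq:pot}
\sum_t\min\{1,\|\phi_t\|^2_{V_t^{-1}}\}\le2d\log\big(1+TL^2/(\lambda d)\big).
\end{equation}
Take $\lambda=W^{-2}$ and $\delta=1/T$. The right side of \eqref{eq:conf} is at most $1+\sqrt{3d\Lambda}\le\gamma$. So the event $\mathcal G_t=\{\|\hat\theta_t-\theta_*\|_{V_t}\le\gamma\}\in\F_{t-1}$ has probability at least $1-1/T$.

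\paragraph{The fluid relaxation}
For $\varrho\in[0,1]$, define
\[
G(\varrho)=\max\Big\{\sum_sp_sy(s)(u_s-v^*):\ y\in[0,1]^K,\ \sum_sp_sy(s)\le\varrho\Big\}\in[0,2\varrho].
\]
Discard contexts with $p_s=0$. If $o'$ is the clairvoyant's solution, then $y(s)=\E[\sum_to'_t\one\{S_t=s\}]/(Tp_s)$ is feasible for $G(B/T)$. Hence $\E V^{\rm CLV}-Tv^*\le TG(B/T)$. Scaling an optimal $y$ by $(B-b)/B$ gives $TG(B/T)\le TG(\rho)+2b$. With $g_t=\E[O_t(f(S_t,A_t)-v^*)\mid\F_{t-1}]$, it follows that
\[
\IRL\le2J+\E\sum_t\big(G(\rho)-g_t\big).
\]
The update rounds contribute at most $4J$ to the sum.

\paragraph{Closed rounds}
Let $N_o$ and $N_c$ count the open and closed regular rounds. Let $Z=\sum_{t\ \rm regular}(o_t-\E[o_t\mid\F_{t-1}])$. This is a sum of martingale differences, so $\E Z^2\le\E\sum_to_t^2\le B$. If $N_c>0$, then
\[
B-b-1<\sum_{t\ \rm regular}o_t\le\rho N_o+Z,
\]
and therefore $\rho N_c\le\rho(T-N_o)\le1+|Z|$. Each closed round contributes $G(\rho)\le2\rho$. Their expected total is at most $2+2\sqrt B$.

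\paragraph{Open rounds}
An open round always contributes at most $4$. So the open rounds on which $\mathcal G_t$ fails contribute at most $4$ in total expectation. On $\mathcal G_t$, put $\psi_t(s)=\min\{1,\|\phi(s,a_t(s))\|_{V_t^{-1}}\}$. Then
\[
u_s\le U_t(s)\le f(s,a_t(s))+2\gamma\psi_t(s).
\]
These inequalities and the optimality of $y_t$ give
\begin{align*}
G(\rho)&\le\sum_sp_sy_t(s)\big(U_t(s)-\hat v_t\big)+\rho|\hat v_t-v^*|\\
&\le\sum_sp_sy_t(s)\big(f(s,a_t(s))-v^*+2\gamma\psi_t(s)\big)+2\rho|\hat v_t-v^*|.
\end{align*}
Multiply by $1-\varepsilon$, and use $q_t=(1-\varepsilon)y_t$ and $G(\rho)\le2\rho\le2$:
\[
G(\rho)-g_t\le2\varepsilon\rho+2\gamma\,\E[O_t\psi_t(S_t)\mid\F_{t-1}]+2|\hat v_t-v^*|.
\]
The expected number of revealed regular rounds is at most $B$. By Cauchy--Schwarz, \eqref{eq:pot} and Jensen's inequality, $\E\sum_{t\ \rm regular}O_t\psi_t(S_t)\le\sqrt{2d\Lambda B}$. Finally, $2\gamma\sqrt{2d\Lambda B}+2\sqrt B\le11d\Lambda\sqrt B$. Adding the contributions proves the proposition.\qed

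\section{Bandit Learning Loss and Regret}

\subsection{Proof of Proposition~\ref{prop:bll}}\label{app:bll}

\paragraph{One observation}
Fix a phase $\ell<J$ that is completed, an action $a\in E_\ell$ and a regular round $t$ of the phase. Write $\omega=\omega_t(a)$ and $\E_t=\E[\,\cdot\mid\F_{t-1}]$. The event $\{S_t=s,\ O_t=0,\ A_t=a'\}$ has conditional probability $p_s(1-q_t(s))\pi_{E_\ell}(a')$. Also $1-q_t(s)\ge\varepsilon$ and $\sum_sp_sq_t(s)\le\rho$. With \eqref{eq:kw} we obtain $|\omega|\le m/\varepsilon$ and
\begin{align*}
\E_t[\omega f(S_t,A_t)]&=x_a^\top\Gamma_{E_\ell}^\dagger\Gamma_{E_\ell}\theta_*=\mu_a,\\
\E_t[\omega^2]&=x_a^\top\Gamma_{E_\ell}^\dagger x_a\Big(1+\sum_s\frac{p_sq_t(s)}{1-q_t(s)}\Big)\le\sigma^2 .
\end{align*}
Let $|\lambda|\le\varepsilon/(2m)$ and $Y=\lambda\omega f(S_t,A_t)+\lambda^2\omega^2/2$. Then $|Y|\le\frac54|\lambda\omega|\le1$. Integrating out the noise and using $e^Y\le1+Y+Y^2$ gives
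\begin{equation}\label{eq:mgf}
\E_te^{\lambda\omega X_t}\le\E_te^Y\le1+\lambda\mu_a+3\lambda^2\sigma^2\le e^{\lambda\mu_a+3\lambda^2\sigma^2}.
\end{equation}

\paragraph{One phase}
Let $\xi_\ell=\max_{a\in E_\ell}|\hat\mu_\ell(a)-\mu_a|$ and $e_\ell=(\xi_\ell-w_\ell)_+$. Choose
\[
\lambda=\min\Big\{\frac{\varepsilon}{2m},\sqrt{\frac{\iota_\ell}{3\sigma^2n_\ell}}\Big\},
\qquad\text{so that}\qquad 3\lambda\sigma^2+\frac{\iota_\ell}{\lambda n_\ell}\le w_\ell .
\]
Condition on the history at the start of the phase. Iterate \eqref{eq:mgf} for $\pm\lambda$, apply Markov's inequality, and take a union bound over actions. For $y\ge0$ this gives
\[
\mathbb P(e_\ell>y)\le2k\exp\big(3\lambda^2\sigma^2n_\ell-\lambda n_\ell(w_\ell+y)\big)\le\frac{n_\ell}Te^{-\lambda n_\ell y}.
\]
Since $\iota_\ell\ge1$, we have $1/(\lambda n_\ell)\le w_\ell$. Integrating over $y\in[0,1]$ yields
\begin{equation}\label{eq:excess}
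\E\min\{1,e_\ell\}\le\frac{n_\ell}T\min\{1,w_\ell\}.
\end{equation}

\paragraph{All phases}
The best action may be eliminated, so we track $v_\ell=\max_{a\in E_\ell}\mu_a$. If a best action of $E_\ell$ is eliminated, the empirical leader beats it by more than $2w_\ell$. The leader survives and has mean at least $v_\ell+2w_\ell-2\xi_\ell$. In addition, every survivor has mean at least $v_\ell-2w_\ell-2\xi_\ell$. Thus
\begin{equation}\label{eq:drop}
v_\ell-v_{\ell+1}\le2e_\ell,\qquad v_\ell-\mu_a\le4w_\ell+2e_\ell\quad\text{for }a\in E_{\ell+1}.
\end{equation}
We also have $|\max_a\hat\mu_\ell(a)-v_\ell|\le w_\ell+e_\ell$ and $v_1=v^*$. Hence, in phase $\ell+1$, both $|\hat v_t-v^*|$ and $\max_{a\in E_{\ell+1}}(v^*-\mu_a)$ are at most $4w_\ell+2\sum_{i\le\ell}e_i$. Both are also at most $2$, so both are at most
\[
4\min\{1,w_\ell\}+2\sum_{i\le\ell}\min\{1,e_i\}.
\]
In phase $1$ both are at most $2$. By \eqref{eq:excess}, the expected sum of these bounds over all regular rounds is at most
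\[
2n_1+\sum_{\ell<J}(4n_{\ell+1}+2n_\ell)\min\{1,w_\ell\}\le H.
\]
The update rounds add at most $2J$ to $\BLL$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The hypothesis gives $b\le B$. Update rounds spend at most $b$ and regular rounds at most $B-b$, so the algorithm is feasible. If $D>T$, the bound follows from $\Reg\le2T$. Assume $D\le T$. Propositions~\ref{prop:irl} and~\ref{prop:bll} give
\[
\Reg\le2\varepsilon B+11d\Lambda\sqrt B+8J+6+3H.
\]
Here $\varepsilon B\le D^{1/3}B^{2/3}$ and $J\le C\sqrt T$. It remains to bound $H$.

Since $5\log(5/4)>1$, we have $(5/4)^{J-1}\ge\frac45\log T$, and so $n_1\le eT^{1/5}+1$. For $\ell<J$, put $j=J-\ell$. Then
\[
n_\ell\ge Tz_j,\qquad n_{\ell+1}\le1+e^{1/5}Tz_j^{4/5},\qquad\iota_\ell\le(5/4)^j\log(2k).
\]
Apply $\min\{1,x+y\}\le x+y^{3/4}$ to the two terms of $w_\ell$:
\[
n_{\ell+1}\min\{1,w_\ell\}\le1+C(5/4)^j\Big(z_j^{3/10}\,\sigma\sqrt{T\log(2k)}+z_j^{1/20}\,T^{1/4}(D/\varepsilon)^{3/4}\Big).
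\]
The series $\sum_j(5/4)^jz_j^{1/20}$ converges, and $z_j^{3/10}\le z_j^{1/20}$. Since $1/\varepsilon=\max\{1,(B/D)^{1/3}\}\le(T/D)^{1/3}$,
\[
\sigma^2T\log(2k)\le DT+\frac{DB}\varepsilon\le2DT+D^{2/3}B^{4/3},\qquad T^{1/4}(D/\varepsilon)^{3/4}\le\sqrt{DT}.
\]
So $H\le C(\sqrt{DT}+D^{1/3}B^{2/3})$, which proves the first bound. For the second, the weighted AM--GM inequality gives $d\Lambda\sqrt B\le B^{2/3}+(d\Lambda)^4\le B^{2/3}+\sqrt T$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use three standard facts. First, for a fixed algorithm and standard Gaussian noise, the KL divergence between two trajectory laws is half the expected sum of the squared differences of the mean rewards. Second, Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Third, if $Y,Y'\ge0$, $Y+Y'\ge Z$ and $0\le Z\le z$, then integrating against $\min\{d\mathbb P,d\mathbb P'\}$ gives
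\begin{equation}\label{eq:two}
\E_{\mathbb P}Y+\E_{\mathbb P'}Y'\ge\E_{\mathbb P}Z-z\,\mathrm{TV}(\mathbb P,\mathbb P').
\end{equation}
Let $n=m-1\ge1$. Take actions $0,\dots,n$ and orthonormal vectors $\mathbf e_0,\dots,\mathbf e_n\in\mathbb R^d$. Any further actions are copies of action $0$.

\paragraph{The term in $T$}
Take one context and $\phi(1,a)=\mathbf e_a$. Then $\Reg$ is the regret in an $m$-armed Gaussian bandit. By \citet[Theorem~15.2]{ls}, it is at least $\sqrt{nT}/27$ for some mean vector in $[0,1]^m$. The vectors in their proof have at most two nonzero entries, so their norm is at most $2$. This proves the theorem when $B<n$, because then $m^{1/3}B^{2/3}\le m\le\sqrt{mT}$.

\paragraph{The term in $B$}
Let $B\ge n$. Take two contexts, with $p_1=B/(4T)\le1/4$, and let $\delta=\frac12(n/B)^{1/3}\le\frac12$. Define
\[
\phi(1,a)=\mathbf e_a,\qquad\phi(2,0)=-\frac{p_1(1-\delta/2)}{1-p_1}\,\mathbf e_0,\qquad\phi(2,a)=0\quad(1\le a\le n).
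\]
Consider $\theta^0=\mathbf e_0$ and $\theta^i=\mathbf e_0+\delta\mathbf e_i$ for $1\le i\le n$. All norm bounds hold. In every case $u_1=1$ and $\mu_0=p_1\delta/2$. Under $\theta^i$ we have $\mu_i=p_1\delta$, and all remaining $\mu_a$ with $1\le a\le n$ are zero. Thus $v^*=p_1\delta/2$ under $\theta^0$, and $v^*=p_1\delta$ under $\theta^i$.

Let $N$ count the rounds with context $1$. It has mean $B/4$ and variance at most $B/4$. The inequality $(y-h)_+\le y^2/(4h)$, with $y=N-B/4$ and $h=3B/4$, gives $\E(N-B)_+\le1/12$. The clairvoyant can reveal $\min\{N,B\}$ of these rounds, so
\[
V^{\rm CLV}\ge N+(T-N)v^*-(N-B)_+ .
\]
Assign the target $1$ to each round with context $1$, and the target $v^*$ to each round with context $2$. The \emph{loss} of a round is its target minus its term in $V^{\rm ALG}$. Every loss is nonnegative. Let $Y_i$ be the total loss of a trajectory evaluated under $\theta^i$. Then the regret under $\theta^i$ is at least $\E_iY_i-1/12$, for $0\le i\le n$.

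For $1\le i\le n$, let $N_i$ count the rounds with $(S_t,A_t)=(1,i)$. Under $\theta^0$ each such round has loss $1$, whether or not it is revealed. So if $\sum_i\E_0N_i\ge n/\delta^2$, then $\E_0Y_0\ge4n^{1/3}B^{2/3}$.

Otherwise some $i$ has $\E_0N_i\le1/\delta^2$. The parameters $\theta^0$ and $\theta^i$ give different rewards only at the pair $(1,i)$. Hence $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le1/2$ and $\mathrm{TV}\le1/2$. Every round with context $2$ has loss at least $p_1\delta/2$ under one of these two parameters:
\begin{itemize}
\item if it is revealed, this holds under both, since $f(2,\cdot)\le0$;
\item if it is unrevealed and $A_t=i$, this holds under $\theta^0$;
\item if it is unrevealed and $A_t\ne i$, this holds under $\theta^i$.
\end{itemize}
Apply \eqref{eq:two} with $Z=(T-N)p_1\delta/2$:
\[
\E_0Y_0+\E_iY_i\ge\frac{p_1\delta}2\Big(\frac{3T}4-\frac T2\Big)=\frac{n^{1/3}B^{2/3}}{64}.
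\]
In both cases the worst-case regret is at least $n^{1/3}B^{2/3}/128-1/12$.

Choose whichever of the two instances has the larger bound, and call that bound $R$. Since $R\ge\sqrt{nT}/27\ge1/27$, we get $n^{1/3}B^{2/3}/128\le R+1/12\le4R$. The theorem follows from $n\ge m/2$.\qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Let $W_0=\min\{W,1/L\}$. Every parameter of norm at most $W_0$ is admissible. By \eqref{eq:crude}, it suffices to bound $\BLL$ from above and below.

\subsection{Upper Bounds}

\paragraph{The case $B\ge r$}
For nonempty $E\subseteq\A$, let $F(E)$ be the smallest face of $\mathcal P$ containing $\{x_a:a\in E\}$, and let $\bar x_E$ be the average of these points. Any face containing $\bar x_E$ contains all of them, so $\bar x_E$ lies in the relative interior of $F(E)$. There are finitely many pairs $(E,a)$. Hence there is $\kappa>1$, depending only on $(x_a)$, such that whenever $x_a\in F(E)$,
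\begin{equation}\label{eq:kappa}
\bar x_E=\kappa^{-1}x_a+(1-\kappa^{-1})y\qquad\text{for some }y\in F(E).
\end{equation}
Modify Algorithm~\ref{alg:main} as follows. If $E$ is the set of survivors in line 6, put $E_{\ell+1}=\{a:x_a\in F(E)\}$. By induction, the convex hulls of the active sets form a decreasing chain of faces, and each active set contains all actions in its face. Each change lowers the dimension, so the reserve $b=\min\{r,J-1\}$ suffices. Keep the other parameters of \eqref{eq:params}.

The first inequality in \eqref{eq:drop} still holds, because all survivors are kept. The affine function $x\mapsto v_\ell-\langle x,\theta_*\rangle$ is nonnegative on the face of $E_\ell$, which contains $F(E)$. So \eqref{eq:kappa} gives, for $a\in E_{\ell+1}$,
\[
v_\ell-\mu_a\le\kappa\big(v_\ell-\langle\bar x_E,\theta_*\rangle\big)\le\kappa(4w_\ell+2e_\ell).
\]
The rest of Appendix~\ref{app:bll} now gives $\BLL\le\kappa H+2J$. By Appendix~\ref{app:main}, this is $O(\sqrt T)$.

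\paragraph{The case $B<r$}
Let $b=\lfloor B\rfloor$ and $R=T^\alpha$, so that $R^{2-2^{-b}}=T$. Run Algorithm~\ref{alg:main} with $\varepsilon=1$, $J=b+1$ and $n_\ell=\lceil R^{2-2^{1-\ell}}\rceil$, the grid of \citet{perchet,gao}. It reveals at most $b$ times. We have $n_1\le2R$, $n_{\ell+1}/\sqrt{n_\ell}\le2R$ and $\min\{1,w_\ell\}\le C\sqrt{m\log(2kT)/n_\ell}$. Proposition~\ref{prop:bll} gives $\BLL=O(R\sqrt{\log T})$.

\subsection{Lower Bounds}

\paragraph{The case $B\ge r$}
Choose a unit vector $\nu$ with $h=\max_a\langle\nu,x_a\rangle-\min_a\langle\nu,x_a\rangle>0$. Take $\theta_*=\pm\Delta\nu$ with $\Delta=W_0/(2\sqrt T)$, and standard Gaussian noise. Then $\mathrm{KL}\le1/2$ and $\mathrm{TV}\le1/2$. The two gaps $v^*-\mu_a$ of any action sum to $\Delta h$. Apply \eqref{eq:two} with $Z=\Delta h\sum_t(1-O_t)$. The two bandit learning losses sum to at least $\Delta h(T/2-B)=\Omega(\sqrt T)$.

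\paragraph{The case $B<r$}
Again let $b=\lfloor B\rfloor\le r-1$ and $R=T^\alpha$. Define
\[
\tau=\frac B{b+1}<1,\qquad\chi=\big(2^{-k}(1-\tau)\big)^{b+1}.
\]
Fix $c_1>0$ with $(b+1)c_1\le W_0$ and $b^{3/2}Lc_1\le\chi$. Put $t_0=0$, and for $1\le j\le b+1$ put
\[
t_j=\lfloor R^{2-2^{1-j}}\rfloor,\qquad\Delta_j=c_1R^{-(1-2^{1-j})}.
\]
Stage $j$ is the set of rounds in $(t_{j-1},t_j]$, and $t_{b+1}=T$. We have $t_j\Delta_{j+1}^2\le c_1^2$. As $T\to\infty$, we have $\Delta_{j+1}/\Delta_j\to0$ and $(t_j-t_{j-1})\Delta_j/R\to c_1$.

\emph{Step 1: the prior.}
Let $F_0=\mathcal P$. For $1\le j\le b+1$, let $F_j$ be a uniformly random facet of $F_{j-1}$. This is possible because $\dim F_{j-1}=r-j+1\ge1$. Let $\nu_j$ be a unit vector, depending only on $(F_{j-1},F_j)$, whose set of maximizers over $F_{j-1}$ is $F_j$. Put $\theta^{(j)}=\sum_{i\le j}\Delta_i\nu_i$ and $\theta_*=\theta^{(b+1)}$. This parameter is admissible.

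There are finitely many faces and actions. So there is $\zeta>0$, depending only on $(x_a)$, such that every $x_a\in F_{j-1}\setminus F_j$ falls short of $\max_{F_{j-1}}\langle\nu_j,\cdot\rangle$ by at least $\zeta$. Suppose $x_a\notin F_j$, and let $i\le j$ be the first index with $x_a\notin F_i$. Compare $x_a$ with a vertex of $F_{b+1}$. The directions $\nu_l$ with $l<i$ give the two points equal values. Hence, for large $T$,
\begin{equation}\label{eq:gap}
v^*-\mu_a\ge\zeta\Delta_i-2L\sum_{l>i}\Delta_l\ge\zeta\Delta_j/2 .
\end{equation}

\emph{Step 2: a reference law.}
Fix an algorithm, and represent the agents' own randomness by seeds drawn at the start. The reveal coins remain fresh. Let $\mathbb P$ be the joint law of the faces, seeds and trajectory, with standard Gaussian noise. Let $\mathbb Q$ be the same law, except that the rewards of stage $j$ are generated by $\theta^{(j)}$. Then
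\[
\mathrm{KL}(\mathbb Q,\mathbb P)\le\frac12\sum_{j=1}^bt_j(Lb\Delta_{j+1})^2\le\frac{b^3L^2c_1^2}2,
\qquad\text{so}\qquad\mathrm{TV}(\mathbb Q,\mathbb P)\le\chi/2 .
\]

\emph{Step 3: the recommender's plan.}
Consider the actions that the recommender would take in stage $j$ if that stage had no reveal. They are determined by its seed and the history up to $t_{j-1}$. Let $a^j$ be a most frequent one, and let $\mathcal B_j=\{x_{a^j}\notin F_j\}$.

Under $\mathbb Q$, condition on the seeds, the faces $F_1,\dots,F_{j-1}$ and the history up to $t_{j-1}$. The face $F_j$ is still uniform, because it has not yet affected any reward. The facets of $F_{j-1}$ have empty intersection, and there are at most $2^k$ of them. So $\mathcal B_j$ has conditional probability at least $2^{-k}$.

\emph{Step 4: the randomized budget.}
The number of reveals can exceed $B$, so we track spending instead. Call a round $t$ of stage $j$ \emph{cheap} if $\sum_{t_{j-1}<i\le t}o_i\le\tau$. Whether $t$ is cheap is known before $O_t$ is drawn. Let $\mathcal N_j$ be the event that no cheap round of stage $j$ is revealed.

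Condition as in Step 3, and also on $F_j$. The expected number of revealed cheap rounds in the stage is $\E\sum_to_t\one\{t\text{ cheap}\}\le\tau$. So $\mathcal N_j$ has conditional probability at least $1-\tau$. Multiplying over stages, the event $\mathcal E=\bigcap_j(\mathcal B_j\cap\mathcal N_j)$ has $\mathbb Q(\mathcal E)\ge\chi$. By Step 2, $\mathbb P(\mathcal E)\ge\chi/2$.

\emph{Step 5: the loss.}
The total spending is at most $B=(b+1)\tau$, so some stage $j$ spends at most $\tau$. All its rounds are cheap, so on $\mathcal E$ it has no reveal. The recommender then plays $a^j$ in at least $(t_j-t_{j-1})/k$ unrevealed rounds. By \eqref{eq:gap}, these rounds lose at least $\zeta c_1R/(4k)$ for large $T$. The average of $\BLL$ under the prior is therefore at least $\chi\zeta c_1R/(8k)=\Omega(T^\alpha)$.\qed

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}

\paragraph{Part (a)}
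Take two equally likely contexts, actions $\pm1$, features $\phi(1,a)=0$ and $\phi(2,a)=a$, and $\theta_*=\pm1$. The adversary puts all $N$ copies of context $1$ first. The first $N$ rounds have the same law under both parameters, and the two gaps of each action sum to $1$. So the two bandit learning losses sum to at least $\E\sum_{t\le N}(1-O_t)\ge T/2-B$. Now apply \eqref{eq:crude}.

\paragraph{Part (b)}
Since $\varepsilon=1$, no regular round is revealed. Given the history at the start of a phase, its regular actions are i.i.d.\ draws that do not depend on its rewards. We may therefore condition on them. For $a\in E_\ell$,
\[
\hat\mu_\ell(a)-\mu_a=x_a^\top M^{-1}\sum_t\phi_t\eta_t-L^2x_a^\top M^{-1}\theta_* .
\]
The first term is sub-Gaussian with variance proxy at most $\|x_a\|^2_{M^{-1}}$. The second is at most $WL\|x_a\|_{M^{-1}}$ in absolute value. So all estimates in the phase are within $w_\ell$ of their means, except with probability $1/T$. When this holds in every completed phase, an optimal action always survives and every action in $E_{\ell+1}$ has gap at most $4w_\ell$. Counting failures and update rounds, and summing over completed phases,
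\[
\BLL\le4J+2n_1+4\sum_\ell n_{\ell+1}\E w_\ell .
\]
By \eqref{eq:kw}, $x_ax_a^\top\preceq m\Gamma_{E_\ell}$ for $a\in E_\ell$. Also $M_t\preceq M$. For each regular round $t$ of the phase,
\[
\max_{a\in E_\ell}\|x_a\|^2_{M^{-1}}\le m\operatorname{tr}(\Gamma_{E_\ell}M_t^{-1})
=m\,\E\big[\|x_{A_t}\|^2_{M_t^{-1}}\mid\F_{t-1}\big]\le mc^2\,\E\big[\|\phi_t\|^2_{M_t^{-1}}\mid\F_{t-1}\big].
\]
Sum over the phase and take expectations. Since $\|\phi_t\|_{M_t^{-1}}\le1$, inequality \eqref{eq:pot} with $\lambda=L^2$ and Jensen's inequality give
\[
\E w_\ell\le c\gamma'\sqrt{2md\log(1+T)/n_\ell}.
\]
The schedule satisfies $n_1\le C\sqrt T$ and $\sum_{\ell<J}n_{\ell+1}/\sqrt{n_\ell}\le J+e^{1/5}\sqrt T\sum_jz_j^{3/10}\le C\sqrt T$. Hence $\BLL\le Cc\gamma'\sqrt{mdT\log T}$, and \eqref{eq:crude} completes the proof.\qed

\end{document}
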